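\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

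\title{When Langevin Monte Carlo Meets Superlinear Growth:\\ The Optimal Dimension Exponent of Taming and Projection\\ Is Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit Langevin samplers need taming or projection when the gradient of the potential grows superlinearly. For Hessian growth of degree $\gamma$, under a log-Sobolev inequality, Wang and Yang proved that their projected randomized splitting algorithm reaches accuracy $\epsilon$ in $\W$-distance after $\widetilde O(d^{(11\gamma+2)/4}/\epsilon)$ steps. We determine how far this power of $d$ can be lowered under their assumptions on the potential. Put $g=(\gamma+1)/(\gamma+2)$ and $\alpha=g+\min\{g,\gamma/4\}$, so that $\alpha<2$ for every $\gamma$. A strongly convex funnel shows that every scalar taming and radial projection of the drift needs $\widetilde\Omega(d^\alpha/\epsilon)$ steps, even if it is tailored to the target. The exponent $\alpha$ is attained for every $\gamma$. For $\gamma\le1+\sqrt5$ a Euclidean projection attains it, with the optimal power of $\epsilon$. For larger $\gamma$ we project radially onto a Bregman ball. In contrast, the algorithm of Wang and Yang has exact exponent $\max\{\gamma,\alpha\}$, and no fixed Euclidean radius gives an exponent below $\gamma/4$.
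\end{abstract}

\noindent\textbf{Keywords:} Langevin Monte Carlo, randomized splitting, taming, projection, lower bound, log-Sobolev inequality

\noindent\textbf{MSC Classification:} 60H35, 65C05, 65C30

\section{Introduction}

A standard way to sample from $\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$ is to discretize the Langevin diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U(X_t)\,\dd t+\sqrt2\,\dd W_t .
\end{equation}
If $\nabla U$ grows superlinearly, the Euler scheme, known as Langevin Monte Carlo (LMC), diverges \cite{HJK}. The usual remedies are to damp the gradient, which is called taming \cite{BDMS,LS,NNZ}, or to evaluate it at a projected point \cite{PWW,WY}. This paper studies what these remedies must cost in high dimension.

\subsection{Projected randomized algorithms: pRLMC and pRSLMC}

Let $h>0$, $t_n=nh$, and let $\tau_1,\tau_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of $W$. Write $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$ and $\Delta W^\tau_{n+1}=W_{t_n+\tau_{n+1}h}-W_{t_n}$. Let $\cP_R$ be the projection onto the centered ball of radius $R$. Wang and Yang \cite{WY} introduced the schemes
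\begin{equation}\label{eq:euc}
\begin{aligned}
Z_n&=Y_n-\ell\,\tau_{n+1}h\,\nabla U(\cP_RY_n)+\sqrt2\,\Delta W^\tau_{n+1},\\
Y_{n+1}&=\cP_RY_n-h\nabla U(\cP_RZ_n)+\sqrt2\,\Delta W_{n+1},
\end{aligned}
\end{equation}
with the radius
\begin{equation}\label{eq:radius}
R=\vartheta\,(d/h)^{1/(2\gamma+2)} .
\end{equation}
Here $\gamma>0$ is the degree of growth of $\nabla^2U$ and $\vartheta>0$ is a constant. The case $\ell=1$ (pRLMC) is a projected version of the randomized midpoint method \cite{SL}. The case $\ell=0$ (pRSLMC) is their splitting method, which uses one gradient per step. Assuming dissipativity, a one-sided Lipschitz condition and a log-Sobolev inequality (LSI), they proved
\begin{equation}\label{eq:WY}
\W(\cL(Y_n),\pi)\le Cd^{(11\gamma+2)/4}h+C\sqrt d\,e^{-\lambda nh}
\end{equation}
for small $h\le d^{-\gamma}$. For quartic growth this gives $\widetilde O(d^6/\epsilon)$ steps.

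\medskip
\noindent\textbf{(Q1).} \emph{What is the true dimension exponent of these algorithms?}
\medskip

Stabilized samplers for this setting are also analyzed in \cite{LS,NNZ,PWW}, and recently in \cite{LN}, which treats a tamed randomized scheme. As far as we know, the dimension exponents in this literature either grow with the degree or are left unspecified.

More is known for strongly convex potentials with an $M$-Lipschitz gradient. Pedrotti and Whalley \cite{PW} proved that LMC has bias $O(M\sqrt d\,h)$, and Dalalyan and Karagulyan \cite{DK} gave bounds in terms of an average smoothness. Chen, Chewi, Lu and Zhang \cite{CCLZ} proved upper and lower bounds for midpoint methods. In our setting typical points can have $|x|\asymp\sqrt d$, where $M\asymp d^{\gamma/2}$. So even an extension of \cite{PW} to this setting would give the exponent $(\gamma+1)/2$.

\medskip
\noindent\textbf{(Q2).} \emph{Must the exponent of an explicit Langevin sampler tend to infinity with $\gamma$?}

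\medskip
\noindent\textbf{(Q3).} \emph{What is the smallest exponent that taming or projection can achieve?}

\subsection{Contributions of this work}

Throughout the paper,
\begin{equation}\label{eq:exponents}
g=\frac{\gamma+1}{\gamma+2},\qquad \alpha=g+\min\Big\{g,\frac\gamma4\Big\},\qquad \beta=\frac\gamma4+\max\Big\{g,\frac\gamma4\Big\}.
\end{equation}
We always have $\alpha<2$ and $\alpha\le\beta<(\gamma+1)/2$. Moreover $\alpha=\beta$ if and only if $\gamma\le1+\sqrt5$.
\begin{itemize}
\item Every scalar taming and radial projection of the drift of LMC or RSLMC has exponent at least $\alpha$. This holds for any law of the splitting times, and the stabilization may depend on the target and on the past (Theorem~\ref{thm:lower}).
\item A radial projection onto a Bregman ball has exponent at most $2g<2$ for every $\gamma$ (Theorem~\ref{thm:breg}). So the answer to (Q2) is no.
\item A Euclidean projection has exponent at most $\beta$ for a suitable radius (Theorem~\ref{thm:euc}). Since $\min\{2g,\beta\}=\alpha$, the answer to (Q3) is $\alpha$.
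\item With the radius \eqref{eq:radius}, pRSLMC has exponent exactly $\max\{\gamma,\alpha\}$, and pRLMC has exponent exactly $\gamma$ when $\gamma\ge1$. No other fixed radius brings pRSLMC below $\gamma/4$ (Corollary~\ref{cor:mix}).
\end{itemize}

Several ingredients have earlier sources. Controlling a monotone drift through an inscribed ball is a classical device for reflected diffusions, used for constrained LMC in \cite{BEL,Lehec}. Radial rescaling makes convex problems Lipschitz in Renegar's work on optimization \cite{Renegar}. Our hard target is a convex version of Neal's funnel \cite{Neal}, and stiff coordinates drive a slow one also in the lower bound for Heun's method in \cite{CCLZ}. The passage from finite time to long time follows \cite{WY}.

Section~\ref{sec:setting} contains the assumptions and an estimate for the gradient at equilibrium. Section~\ref{sec:main} states the results, Sections~\ref{sec:lower}--\ref{sec:euc} prove them, and Section~\ref{sec:conclusion} lists what remains open.

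\section{The Langevin dynamics under superlinear growth}\label{sec:setting}

\subsection{Notation}

We write $B_R$ for the closed centered ball of radius $R$, $\cL(A)$ for the law of a random vector $A$, and $\|A\|_2=(\E|A|^2)^{1/2}$. Relative entropy is $\KL(\nu|\pi)$, and $I(\nu|\pi)=4\int|\nabla\sqrt{\dd\nu/\dd\pi}|^2\dd\pi$ is the relative Fisher information. The positive constants $c,C,\lambda$ may change from line to line. They never depend on $d$, $h$, $n$ or $\epsilon$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithms. Hessians are understood almost everywhere, and initial values are independent of $W$ and $(\tau_n)$.

\subsection{Assumptions and exponential ergodicity}

\begin{assumption}\label{ass}
The potential $U$ belongs to $C^1(\R^d)$. For all $x,y\in\R^d$ and $f\in C_b^1(\R^d)$ with $\pi(f^2)=1$,
\begin{align}
&\ip{x}{\nabla U(x)}\ge\mu|x|^2-\mu'd,\label{eq:diss}\\
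&\ip{x-y}{\nabla U(x)-\nabla U(y)}\ge-L|x-y|^2,\label{eq:osl}\\
&\pi(f^2\log f^2)\le\rho\,\pi(|\nabla f|^2),\label{eq:lsi}\\
&|\nabla U(x)-\nabla U(y)|\le L_2(1+|x|^\gamma+|y|^\gamma)|x-y|,\qquad|\nabla U(0)|\le L_2\sqrt d.\label{eq:poly}
\end{align}
\end{assumption}

These are the hypotheses of \eqref{eq:WY}. In \cite{WY} the bound on $\nabla U(0)$ enters through the dimension-free constant $L_2'$. We denote by $\mathcal U_d(\gamma,C_0)$ the class of potentials for which they hold with $\mu^{-1}=\mu'=L=\rho=L_2=C_0\ge1$.

We use the following known facts. The LSI implies the Poincar\'e inequality with constant $\rho/2$, and Talagrand's inequality $\W^2(\nu,\pi)\le\rho\,\KL(\nu|\pi)$ \cite{OV,BGL}.

\begin{proposition}[\cite{FYW,WY}]\label{prop:erg}
Under \eqref{eq:osl} and \eqref{eq:lsi}, the solution of \eqref{eq:sde} satisfies $\W(\cL(X_t),\pi)\le Ce^{-\lambda t}\W(\cL(X_0),\pi)$, where $C$ and $\lambda$ depend only on $L$ and $\rho$.
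\end{proposition}

\begin{proposition}[{\cite[Sections 10.4 and 11.2]{AGS}}]\label{prop:flow}
Let $\tU\in C^1(\R^d)$ be dissipative, with a gradient of at most linear growth, and let $\tU+\frac\Lambda2|\cdot|^2$ be convex. Let $\tpi\propto e^{-\tU}$, and let $\nu_t$ be the law at time $t$ of the Langevin diffusion for $\tU$, where $\nu_0$ has a finite second moment. Then
\[
\W(\nu_t,\tpi)\le e^{\Lambda t}\W(\nu_0,\tpi),\qquad\int_1^\infty I(\nu_t|\tpi)\,\dd t\le\KL(\nu_1|\tpi)\le C_\Lambda\W^2(\nu_0,\tpi).
\]
\end{proposition}

Let $\mathsf L=\Delta-\nabla U\cdot\nabla$. For fixed $0<a\le\mu/4$, \eqref{eq:diss} gives $\mathsf Le^{a|x|^2}\le e^{Cd}-e^{a|x|^2}$. Hence
\begin{equation}\label{eq:sdemom}
\pi(e^{a|x|^2})\le e^{Cd},\qquad\E e^{a|X_t|^2}\le\E e^{a|X_0|^2}+e^{Cd}.
\end{equation}

\subsection{The size of the gradient at equilibrium}

Put $\Lambda=L+1$ and
\begin{equation}\label{eq:Vb}
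V(x)=U(x)-U(0)+\tfrac\Lambda2|x|^2,\qquad b(x)=\ip{x}{\nabla V(x)}-V(x).
\end{equation}
The function $V$ is $1$-strongly convex, and $b(x)$ is its Bregman divergence between $0$ and $x$. In particular $V\ge-\frac12|\nabla U(0)|^2\ge-Cd$, the function $b$ is strictly increasing along rays, and
\begin{equation}\label{eq:b}
\tfrac12|x|^2\le b(x)\le\ip{x}{\nabla U(x)}+\Lambda|x|^2+Cd .
\end{equation}
Condition \eqref{eq:poly} allows gradients of size $d^{(\gamma+1)/2}$ where $|x|\asymp\sqrt d$. The next lemma shows that their mean size is $O(d)$ for every $\gamma$.

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{ass},
\[
|\nabla V(x)|\le C(d+b(x))^g,\qquad\pi(|\nabla V|)\le Cd^g,\qquad\pi(|\nabla V|^2+|\nabla U|^2)\le C(d^{2g}+d^{\gamma/2}).
\]
\end{lemma}

\begin{proof}
For $r\ge d^{1/(\gamma+2)}$, \eqref{eq:poly} gives $V\le Cr^{\gamma+2}$ on $B_r$. By convexity, $\ip{\nabla V(x)}{z}\le b(x)+V(z)$ for all $z$. Thus $r|\nabla V(x)|\le b(x)+Cr^{\gamma+2}$, and $r=(d+b(x))^{1/(\gamma+2)}$ gives the first bound. Since $\pi(\ip{x}{\nabla U})=d$, \eqref{eq:sdemom} and \eqref{eq:b} give $\pi(b)\le Cd$. The second bound follows by Jensen's inequality.

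For the third we adapt the $L^2$ proof of the Brascamp--Lieb inequality. For $u\in C_c^\infty$, Bochner's identity and the Poincar\'e inequality give
\[
\pi(\ip{\nabla u}{\nabla^2U\nabla u})\le\pi((\mathsf Lu)^2),\qquad\pi(|\nabla u|^2)\le\tfrac\rho2\pi((\mathsf Lu)^2).
\]
Let $\phi=|\nabla V|$, so that $\nabla\phi=\nabla^2V\,\mathbf n$ with $|\mathbf n|=1$. By the Cauchy--Schwarz inequality for the form $\nabla^2V$,
\[
\pi(\phi\,\mathsf Lu)^2=\pi(\ip{\nabla^2V\,\mathbf n}{\nabla u})^2\le(1+\tfrac{\Lambda\rho}2)\,\pi(\|\nabla^2V\|)\,\pi((\mathsf Lu)^2).
\]
The functions $\mathsf Lu$ are dense among the centered functions in $L^2(\pi)$; see, for example, \cite{CFM}. So $\mathrm{Var}_\pi(\phi)\le C\pi(\|\nabla^2V\|)\le Cd^{\gamma/2}$. Finally, $|\nabla U|\le\phi+\Lambda|x|$ and $d\le d^{2g}$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A lower bound for scalar taming and radial projection}

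\begin{definition}\label{def:stab}
Let $\kappa\ge1$, and let $(\tau_n)$ be any $[0,1]$-valued sequence independent of $W$. A \emph{stabilized chain} for $U$ is a process
\begin{equation}\label{eq:chain}
Z_n=Y_n+\sqrt2\,\Delta W^\tau_{n+1},\qquad Y_{n+1}=Y_n-hG_n+\sqrt2\,\Delta W_{n+1},
\end{equation}
with $\|Y_0\|_2<\infty$, whose drift has the form
\begin{gather*}
G_n=\theta_n\nabla U(\theta_n'Z_n)+a_n(1-\theta_n\theta_n')Z_n+\zeta_n,\\
\theta_n,\theta_n'\in[0,1],\qquad a_n\in[-\kappa,\tfrac12],\qquad\|\zeta_n\|_2\le\kappa\big\|(|Z_n|-10\sqrt d)_+\big\|_2+h^2 .
\end{gather*}
The variables $\theta_n,\theta_n',a_n,\zeta_n$ may be any measurable functions of $Y_0$, the splitting times, and $W$ up to time $t_n+\tau_{n+1}h$. These functions may depend on $U$.
\end{definition}

The factor $\theta_n$ is a taming or clipping, and $\theta_n'$ is a radial projection. The coefficient $a_n$ allows a linear part of the drift to be left untamed, as in \cite{LS}. The term $\zeta_n$ allows a confinement in the far field and a small error. Taking $\tau_n=0$ gives stabilized versions of LMC, such as the tamed algorithm of \cite{BDMS}. By Lemma~\ref{lem:mom} below, pRSLMC is a stabilized chain under the conditions of Theorem~\ref{thm:euc}.

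\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma>0$ and $\kappa\ge1$. There are $c,d_0>0$ and $h_0\in(0,\frac12]$, depending only on $\gamma$ and $\kappa$, with the following property. For $d\ge d_0$ and $e^{-\sqrt d}\le h\le h_0$ there is a $\frac12$-strongly convex potential $U$, satisfying Assumption~\ref{ass} with constants depending only on $\gamma$, such that every stabilized chain for $U$ satisfies
\[
\limsup_{n\to\infty}\W(\cL(Y_n),\pi)\ge c\min\Big\{1,\frac{d^\alpha h}{\sqrt{\log(d/h)}}\Big\}.
\]
\end{theorem}

\subsection{Non-asymptotic error bounds for a Bregman projection}

With $b$ from \eqref{eq:Vb}, set
\[
D=h^{-1/(2g)},\qquad R_D=\sqrt{D/(8\Lambda)},\qquad\cB_D=\{x:b(x)\le D\}.
\]
Let $\cT x=\theta(x)x$, where $\theta(x)$ is the largest $t\in(0,1]$ with $tx\in\cB_D$. We run \eqref{eq:chain} with uniform splitting times and
\begin{equation}\label{eq:breg}
G_n=\nabla U(\cT Z_n)-\Lambda(Z_n-\cT Z_n)+2\Lambda(Z_n-\cP_{R_D}Z_n).
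\end{equation}
An error of norm at most $h^2$ in evaluating \eqref{eq:breg} is allowed. This is a stabilized chain with $\kappa=2\Lambda$ as soon as $R_D\ge10\sqrt d$.

The scheme uses values of $U$ as well as gradients. One evaluation of $(U,\nabla U)$ suffices if $Z_n\in\cB_D$. Otherwise bisection on the ray reaches the required precision after $O(\log(1/h))$ evaluations, because $\cB_D\subset B_{\sqrt{2D}}$ and $\nabla V$ is $CD^{\gamma/2}$-Lipschitz on that ball.

\begin{theorem}[Main result for the Bregman projection]\label{thm:breg}
There are $c,C,\lambda$, depending only on $\gamma$ and $C_0$, such that the following holds. If $U\in\mathcal U_d(\gamma,C_0)$, $\E|Y_0|^2\le C_0d$ and $h\le cd^{-2g}$, then the chain \eqref{eq:chain}, \eqref{eq:breg} satisfies
\[
\W(\cL(Y_n),\pi)\le C\sqrt d\,h^{1/(4g)}+C\sqrt d\,e^{-\lambda nh},\qquad n\ge0 .
\]
\end{theorem}

\subsection{Non-asymptotic error bounds for the Euclidean projection}

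Put $d_h=d+\log(1/h)$.

\begin{theorem}[Main result for pR(S)LMC]\label{thm:euc}
There are $c,C,C_1,\lambda$, depending only on $\gamma$ and $C_0$, such that the following holds. Let $U\in\mathcal U_d(\gamma,C_0)$, $\E e^{|Y_0|^2/C_0}\le e^d$, $h\le1$, $\ell\in\{0,1\}$ and
\begin{equation}\label{eq:admissible}
R^2\ge C_1d_h,\qquad hR^\gamma\le c,\qquad\ell h^2d_h^{3\gamma/2}\le c .
\end{equation}
Then the chain \eqref{eq:euc} satisfies
\[
\W(\cL(Y_n),\pi)\le Cd_h^{\,\beta}h+C\sqrt d\,e^{-\lambda nh},\qquad n\ge0 .
\]
The radius \eqref{eq:radius} satisfies \eqref{eq:admissible} if $h\le c_0d^{-\gamma}$, where $c_0=c_0(\gamma,C_0,\vartheta)>0$.
\end{theorem}

\begin{proposition}[Limits of a fixed radius]\label{prop:fixed}
Consider \eqref{eq:euc} with $h\le\frac12$.
\begin{enumerate}
\item[(i)] Let $\ell\in\{0,1\}$, $R\le r\sqrt d$ and $U(x)=\frac12|x-(3r+2)\sqrt d\,e_1|^2$. Then $\W(\cL(Y_n),\pi)\ge\sqrt d$ for all $n\ge1$.
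\item[(ii)] There is an absolute constant $C$ such that, for $\ell=0$, $d\ge C$, $h\ge Cd^{-\gamma/4}$ and any $R\in(0,\infty]$, some $U\in\mathcal U_d(\gamma,C)$ has $\limsup_n\W(\cL(Y_n),\pi)\ge1$.
\end{enumerate}
\end{proposition}

\subsection{Mixing times}

Fix $\kappa\ge2\Lambda$ and start all chains at $0$. The mixing time $N(d,\epsilon)$ of a family of schemes is the least $N$ for which some member, with some step size $h\le h_0$, satisfies $\W(\cL(Y_n),\pi)\le\epsilon$ for all $n\ge N$ and all $U\in\mathcal U_d(\gamma,C_0)$. The step size, and the radius in \eqref{eq:euc}, are the same for all $U$.

\begin{corollary}\label{cor:mix}
Let $C_0$ be large enough in terms of $\gamma$ and $\vartheta$. There is $\epsilon_0>0$ such that, for large $d$ and $e^{-\sqrt d/2}\le\epsilon\le\epsilon_0$, the following bounds hold with $\mathsf l=\log(d/\epsilon)$.
\begin{enumerate}
\item[(a)] For the family of all stabilized chains,
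\[
\frac{c\,d^\alpha}{\epsilon\sqrt{\mathsf l}}\le N(d,\epsilon)\le C\min\Big\{\frac{d^\beta}\epsilon,\frac{d^{2g}}{\epsilon^{4g}}\Big\}\,\mathsf l .
\]
\item[(b)] For pRSLMC with the radius \eqref{eq:radius},
\[
c\Big(d^\gamma+\frac{d^\alpha}{\epsilon\sqrt{\mathsf l}}\Big)\le N(d,\epsilon)\le C\Big(d^\gamma+\frac{d^\beta}\epsilon\Big)\,\mathsf l .
\]
The upper bound and the lower bound $cd^\gamma$ also hold for pRLMC.
\item[(c)] For pRSLMC with an arbitrary radius, $N(d,\epsilon)\ge cd^{\gamma/4}$.
\end{enumerate}
\end{corollary}

At fixed accuracy, (a) and (b) are sharp up to logarithms for every $\gamma$. For $\gamma\le1+\sqrt5$ they are sharp jointly in $d$ and $\epsilon$. Table~\ref{tab} compares the exponents.

\begin{table}[ht]
\centering
\caption{Worst-case dimension exponent of the mixing time at fixed accuracy.}\label{tab}
\medskip
\begin{tabular}{lllccc}
\toprule
&Algorithm&Exponent&$\gamma=2$&$\gamma=4$&$\gamma\to\infty$\\
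\midrule
\cite{WY}&pR(S)LMC, radius \eqref{eq:radius}&at most $(11\gamma+2)/4$&$6$&$23/2$&$\infty$\\
This work&pRSLMC, radius \eqref{eq:radius}&exactly $\max\{\gamma,\alpha\}$&$2$&$4$&$\infty$\\
This work&best stabilized chain&exactly $\alpha$&$5/4$&$5/3$&$2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}

For a chain of the form \eqref{eq:chain} and a block $j$ of $d_j$ coordinates, independence of the Brownian increments gives
\begin{equation}\label{eq:virial}
\E|Y^j_{n+1}|^2=\E|Y^j_n|^2+2d_jh-2h\,\E\ip{Z^j_n}{G^j_n}+h^2\E|G^j_n|^2 .
\end{equation}

\textbf{Step 1.} In a funnel with $m$ directions of curvature $K$, the force along the axis is proportional to $\ip{Z^j_n}{G^j_n}$. The last term of \eqref{eq:virial} then shifts the mean by about $hK\sqrt m$. We fit such a funnel into Assumption~\ref{ass} when $K\le d^{\gamma/2}$ and $mK\le d^{2g}$. The best choice gives $\alpha$.

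\textbf{Step 2.} A stabilization also acts on the remaining coordinates, which are Gaussian. If it samples them accurately, it is too weak to remove the shift.

\textbf{Step 3.} The drift \eqref{eq:breg} is the gradient of a semiconvex potential $\tU$, and Lemma~\ref{lem:grad} bounds its size. This gives a finite-time error bound that uses no upper bound on the Hessian.

\textbf{Step 4.} The measure $e^{-\tU}$ need not be a bounded perturbation of $\pi$. We fold its excess mass back along rays. This turns the LSI for $\pi$ into an approximate transport-information inequality, which suffices for a bound that is uniform in time.

\section{Proof of the lower bound}\label{sec:lower}

In this section constants depend only on $\gamma$ and $\kappa$. We take $d_0$ large and $h_0$ small.

\subsection{The potential}

Set
\[
m=\lceil d^{2g-\gamma/2}+4\log(d/h)\rceil,\qquad K=\min\Big\{\frac{d^{2g}}m,\frac1{20h}\Big\},\qquad P=1600\sqrt{mK}.
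\]
Since $2g-\gamma/2<1$ and $h\ge e^{-\sqrt d}$, we have $m=o(d)$. The choice of $d_0$ and $h_0$ makes $K$ as large as we need; in particular $K\ge100$. Also $K\le d^{\gamma/2}$, $P\le1600d^g$, $e^{-m}\le(h/d)^4$, and
\begin{equation}\label{eq:signal}
hK\sqrt m=\min\Big\{\frac{hd^{2g}}{\sqrt m},\frac{\sqrt m}{20}\Big\}\ge c\min\Big\{1,\frac{d^\alpha h}{\sqrt{\log(d/h)}}\Big\}.
\end{equation}

Write $x=(x_1,s,y,v)\in\R\times\R\times\R^m\times\R^{d-m-2}$ and $z=(s,y)$. Fix a smooth odd function $\iota$ with $|\iota|\le2$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For $\eta\in(0,\frac14]$ define
\[
k(s)=Ke^{-\iota(\eta s/\sqrt m)}-1\in[K/8,8K],\qquad\Phi(s,y)=\max_{|p|\le P}\Big\{\ip py-\frac{|p|^2}{2k(s)}\Big\}\ge0 .
\]
The maximizer is $p(s,y)=\cP_P(k(s)y)$. We have $\nabla_y\Phi=p$ and $\partial_s\Phi=k'|p|^2/(2k^2)$. From $|k'|\le C\eta K/\sqrt m$ and $|k''|\le C\eta^2K/m$ we get, with absolute constants,
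\begin{equation}\label{eq:Phi}
|\partial_s\Phi|\le C\eta\sqrt m,\qquad|\partial_sp|\le C\eta\sqrt K,\qquad|\partial_s^2\Phi|\le C\eta^2,\qquad\|\nabla^2\Phi\|\le CK .
\end{equation}
Moreover $\Phi+C\eta^2s^2$ is a maximum of convex functions. We fix $\eta$ as a small absolute constant, so that $|\partial_s\Phi|\le\sqrt m$, $|\partial_s^2\Phi|\le\frac12$, and $\Phi+s^2/4$ is convex. One more smallness condition on $\eta$ appears after \eqref{eq:ds}.

Let $\chi$ be a fixed smooth convex function with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Our potential is
\begin{equation}\label{eq:hard}
U(x)=\tfrac12|x-5\sqrt d\,e_1|^2+d\,\chi\Big(\frac{\sqrt d\,x_1+\Phi(s,y)}d\Big).
\end{equation}

\begin{lemma}
The potential \eqref{eq:hard} is $\frac12$-strongly convex and satisfies Assumption~\ref{ass} with $\mu=\frac14$, $\mu'=25$, $\rho=4$ and $L_2=L_2(\gamma)$.
\end{lemma}

\begin{proof}
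The Hessian of $U$ is the sum of the identity, $\chi'\nabla^2\Phi$, and a positive semidefinite matrix of norm at most $C(1+P^2/d)$. This gives strong convexity, and \eqref{eq:lsi} follows by the Bakry--\'Emery criterion. Since $\nabla U(0)=-5\sqrt d\,e_1$, it also gives \eqref{eq:diss}.

It remains to show $\|\nabla^2U(x)\|\le C(1+|x|^\gamma)$. The Hessian is the identity unless $x_1\ge\sqrt d/2$ or $\Phi\ge d/2$. In the first case its norm is at most $CK\le C|x|^\gamma$. In the second case $|y|\ge d/(2P)\ge cd^{1/(\gamma+2)}$. As $\Phi\le Cm<d/2$ wherever $k|y|\le P$, we then have $\Phi=P|y|-P^2/(2k)$ near $x$. Hence
\[
\|\nabla^2U(x)\|\le C\big(1+P/|y|+P^2/d\big)\le Cd^{2g-1}=Cd^{\gamma/(\gamma+2)}\le C|y|^\gamma .\qedhere
\]
\end{proof}

On $\{x_1\ge2\sqrt d\}$ the potential agrees, up to a constant, with
\[
U^\circ(x)=\tfrac12(x_1-4\sqrt d)^2+U_0(z)+\tfrac12|v|^2,\qquad U_0(z)=\tfrac12|z|^2+\Phi(z).
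\]
Let $\pi^\circ\propto e^{-U^\circ}$. The LSI and Talagrand's inequality for $\pi$ give
\begin{equation}\label{eq:picirc}
\W(\pi^\circ,\pi)\le2\|\nabla U-\nabla U^\circ\|_{L^2(\pi^\circ)}\le Cde^{-d}\le h .
\end{equation}
On the set $\cA=\{|s|\le4\sqrt m,\ |y|\le100\sqrt{m/K}\}$ we have $k|y|\le P/2$. There $U_0$ is an exact funnel:
\begin{equation}\label{eq:funnel}
U_0(s,y)=\tfrac12s^2+\tfrac K2e^{-\eta s/\sqrt m}|y|^2 .
\end{equation}

\subsection{The bias without stabilization}

Fix a Banach limit, that is, a positive, linear and shift-invariant extension of the limit to bounded sequences. For random variables $f_n$ with bounded expectations, let $\bE f$ be the Banach limit of $\E f_n$. If a chain of the form \eqref{eq:chain} and its drift have bounded second moments, then taking means in \eqref{eq:chain} and using \eqref{eq:virial} gives
\begin{equation}\label{eq:identities}
\bE G=0,\qquad\bE\ip{Z^j}{G^j}=d_j+\tfrac h2\bE|G^j|^2 .
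\end{equation}
Run \eqref{eq:chain} in $\R^{1+m}$ from $0$ with the drift $\nabla U_0$, using the $z$-components of $W$. Denote its inner stages by $\hat z_n=(\hat s_n,\hat y_n)$.

\begin{lemma}\label{lem:ideal}
We have $\P(\hat z_n\notin\cA)\le Ce^{-m}$ for all $n$, and $\bE\hat s-\pi^\circ(s)\ge chK\sqrt m-Ch$.
\end{lemma}

\begin{proof}
Condition on the splitting times. Then $\hat z_{n+1}$ is $\hat z_n-h\nabla U_0(\hat z_n)$ plus an independent centered Gaussian vector with variance at most $4h$ per coordinate. So $\hat s_n$ is the sum of a centered Gaussian of variance at most $3$ and a term bounded by $\sqrt m$. Hence $\P(|\hat s_n|>4\sqrt m)\le2e^{-3m/2}$.

Put $u=\sqrt K\,y$, $\hat h=hK\le\frac1{20}$ and $\phi(u)=\sqrt m\sqrt{m+|u|^2}$. Since $\Delta e^\phi\le2me^\phi$, the noise multiplies $\E e^\phi$ by at most $e^{4m\hat h}$. The drift step multiplies $u$ by a factor in $[\frac12,1]$. If $|u|\ge80\sqrt m$, it lowers $|u|$ by at least $10\hat h\sqrt m$, and hence $\phi$ by at least $5m\hat h$. If $|u|<80\sqrt m$, then $\phi\le81m$. Thus $E_n=\E e^{\phi(\sqrt K\hat y_n)}$ satisfies
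\[
E_{n+1}\le e^{-m\hat h}E_n+e^{4m\hat h}(1-e^{-5m\hat h})e^{81m},\qquad E_0\le e^{2m},
\]
so $E_n\le5e^{82m}$. This gives the first claim, and also $\E|\hat y_n|^4\le C(m/K)^2$.

The same two bounds hold under $\pi^\circ$. Given $y$, the bound $|\partial_s\Phi|\le\sqrt m$ places the law of $s$ stochastically between $N(-\sqrt m,1)$ and $N(\sqrt m,1)$. Integration by parts in $u$ gives
\[
5m\,\pi^\circ(e^\phi1_{|u|\ge80\sqrt m})\le\pi^\circ(\ip{\nabla_uU_0}{\nabla e^\phi})=\pi^\circ(\Delta e^\phi)\le2m\,\pi^\circ(e^\phi),
\]
so $\pi^\circ(e^\phi)\le2e^{81m}$.

By \eqref{eq:funnel}, the function
\[
\psi=\partial_sU_0-s+\frac\eta{2\sqrt m}\ip y{\nabla_yU_0}
\]
vanishes on $\cA$. Also $|\psi|\le\sqrt m+9K|y|^2/\sqrt m$. By the Cauchy--Schwarz inequality, $|\bE\psi(\hat z)|+|\pi^\circ(\psi)|\le C\sqrt m\,e^{-m/2}\le Ch$. Under $\pi^\circ$ the means of $\partial_sU_0$ and $\ip y{\nabla_yU_0}$ are $0$ and $m$. Comparing with \eqref{eq:identities}, we obtain
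\[
\bE\hat s-\pi^\circ(s)\ge\frac{\eta h}{4\sqrt m}\,\bE|\nabla_yU_0(\hat z)|^2-Ch .
\]
Finally, \eqref{eq:identities} and the Cauchy--Schwarz inequality give $\bE|\nabla_yU_0(\hat z)|^2\ge m^2/\bE|\hat y|^2\ge cmK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take a stabilized chain for \eqref{eq:hard}, and let $\epsilon=\limsup_n\W(\cL(Y_n),\pi)$. We may assume $\epsilon\le1$. Then the chain and its drift have bounded second moments, because $\nabla U$ has linear growth. Write $Z_n=(x_{1,n},s_n,y_n,v_n)$ and $z_n=(s_n,y_n)$.

By \eqref{eq:picirc} we can couple $Y_n$ with $X_n^\circ\sim\pi^\circ$ so that $Z_n^\circ=X_n^\circ+\sqrt2\Delta W^\tau_{n+1}$ satisfies $\limsup_n\|Z_n-Z_n^\circ\|_2\le\epsilon+h$. Each factor of $\pi^\circ$ is $\frac12$-strongly log-concave. Gaussian concentration for $Z_n^\circ$ and Chebyshev's inequality for $Z_n-Z_n^\circ$ therefore give, in the limit superior,
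\begin{equation}\label{eq:tails}
\begin{gathered}
\|\zeta_n\|_2+\E(|z_n|-10\sqrt m)_+\le C(\epsilon+h),\\
\P(x_{1,n}<3\sqrt d)+\P(|v_n|<\sqrt d/4)\le C(\epsilon^2/d+h).
\end{gathered}
\end{equation}
Here we used $e^{-cd}+e^{-m}\le h$.

\emph{The stabilization is weak.} Let $\delta_n=1-\theta_n\theta_n'$ and $d_v=d-m-2$. The $v$-component of $G_n$ is $(1-(1-a_n)\delta_n)v_n+\zeta_n^v$. Also $\limsup_n\|v_n\|_2\le\sqrt{d_v(1+2h)}+\epsilon+h$. So \eqref{eq:identities} gives
\[
\tfrac12\bE[\delta|v|^2]\le\bE|v|^2-d_v+\bE[|v||\zeta|]\le C(\sqrt d\,\epsilon+dh).
\]
By \eqref{eq:tails}, the variable $\delta_n^*=\delta_n+1_{x_{1,n}<3\sqrt d}$ satisfies
\begin{equation}\label{eq:delta}
\bE\delta^*\le C(\epsilon/\sqrt d+h).
\end{equation}

\emph{The drift is close to $\nabla U_0$.} Let $(\varrho_n^s,\varrho_n^y)=G_n^z-\nabla U_0(z_n)$. We claim that
\begin{equation}\label{eq:pert}
|\varrho^s_n|+|\varrho^y_n|/\sqrt K\le C\delta_n^*(\sqrt m+|z_n|)+2|\zeta_n| .
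\end{equation}
If $\delta_n^*>\frac14$, this follows from $|\partial_s\Phi|\le\sqrt m$ and $|p|\le P$. Otherwise $\theta_n'x_{1,n}\ge2\sqrt d$, so the $z$-component of $\nabla U(\theta_n'Z_n)$ is $\nabla U_0(\theta_n'z_n)$. Since $|sk'|\le CK$ and $|sk''|\le CK/\sqrt m$, the maps $t\mapsto\partial_s\Phi(tz)$ and $t\mapsto p(tz)/\sqrt K$ are $C\sqrt m$-Lipschitz on $[\frac34,1]$. This proves \eqref{eq:pert}. Together with \eqref{eq:tails} and \eqref{eq:delta}, it gives
\begin{equation}\label{eq:pertmean}
\bE|\varrho^s|+\bE|\varrho^y|/\sqrt K\le C(\epsilon+h\sqrt m).
\end{equation}

\emph{The two chains stay close.} The sequences $z_n$ and $\hat z_n$ have the same noise. Put $\Xi_n=\min\{K|y_n-\hat y_n|,P\}$ and $q_n=p(\hat s_n,y_n)-p(\hat s_n,\hat y_n)$. Projections are firmly nonexpansive, so $|q_n|\le8\Xi_n$ and $|q_n|^2\le8K\ip{q_n}{y_n-\hat y_n}$. Since $2h+8hK\le1$,
\[
|(1-h)(y_n-\hat y_n)-hq_n|^2\le|y_n-\hat y_n|^2-h\ip{q_n}{y_n-\hat y_n}.
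\]
If $\hat z_n\in\cA$, then $\cP_P$ is the identity within distance $P/2$ of $k(\hat s_n)\hat y_n$. Monotonicity of $\cP_P$ then gives $\ip{q_n}{y_n-\hat y_n}\ge\frac18\Xi_n|y_n-\hat y_n|$. With \eqref{eq:Phi} and the formula for $\partial_s\Phi$, we obtain
\begin{align}
|y_{n+1}-\hat y_{n+1}|&\le|y_n-\hat y_n|-\tfrac h{16}\Xi_n+hP1_{\hat z_n\notin\cA}+C\eta h\sqrt K|s_n-\hat s_n|+h|\varrho^y_n|,\notag\\
|s_{n+1}-\hat s_{n+1}|&\le(1-\tfrac h2)|s_n-\hat s_n|+C\eta h\,\Xi_n/\sqrt K+h|\varrho^s_n| .\label{eq:ds}
\end{align}
The constants in these two lines are absolute and do not depend on $\eta$. Apply $\bE$ to both and eliminate $\bE\Xi$. For small $\eta$, Lemma~\ref{lem:ideal} and \eqref{eq:pertmean} give $\bE|s-\hat s|\le C(\epsilon+h\sqrt m)$.

The vectors $Y_n$ and $Z_n$ have the same mean, so $|\bE s-\pi^\circ(s)|\le\epsilon+h$. Lemma~\ref{lem:ideal} now yields
\[
chK\sqrt m\le C(\epsilon+h\sqrt m).
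\]
For large $K$ this implies $\epsilon\ge chK\sqrt m$, and \eqref{eq:signal} completes the proof.\qed

\section{Proofs for the Bregman projection}\label{sec:breg}

In this section we normalize $U(0)=0$. The step-size condition makes $D/d$ as large a constant as we need.

\subsection{The modified potential}

Define
\begin{gather*}
V_D(x)=\max_{w\in\cB_D}\{\ip{\nabla V(w)}x-b(w)\},\qquad\tU(x)=V_D(x)-\tfrac\Lambda2|x|^2+\Lambda(|x|-R_D)_+^2,\\
\cE(x)=d+|x|^2+\min\{b(x),D\}.
\end{gather*}

\begin{lemma}\label{lem:tU}
The function $\tU+\frac\Lambda2|\cdot|^2$ is convex and $C^1$, and the drift \eqref{eq:breg} equals $\nabla\tU(Z_n)$. We have $\tU\le U$ on $B_{R_D}$, with equality on $B_{R_D}\cap\cB_D$. Moreover,
\begin{equation}\label{eq:tU}
\ip x{\nabla\tU(x)}\ge c\,\cE(x)-Cd,\qquad|\nabla\tU(x)|^2\le CD^{2g-1}\cE(x).
\end{equation}
\end{lemma}

\begin{proof}
The functions $l_w=\ip{\nabla V(w)}\cdot-b(w)$ are tangent planes of $V$. So $V_D$ is convex and $V_D\le V$, with equality on $\cB_D$. For $x\notin\cB_D$ and $w\in\cB_D$,
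\[
l_w(x)=\theta^{-1}l_w(\cT x)+(\theta^{-1}-1)b(w),\qquad\theta=\theta(x).
\]
Both terms are maximal at $w=\cT x$. Thus $\nabla V(\cT x)$ is a subgradient of $V_D$ at every $x$. It is continuous in $x$, so it is the gradient. This proves the assertions before \eqref{eq:tU}.

On $\cB_D$ we have $\ip x{\nabla\tU}\ge\ip x{\nabla U}$, and the first bound in \eqref{eq:tU} follows from \eqref{eq:diss} and \eqref{eq:b}. Outside $\cB_D$,
\[
\ip x{\nabla V(\cT x)}=\theta^{-1}(V(\cT x)+D)\ge D-Cd .
\]
Since $2\Lambda|x|(|x|-R_D)_+\ge\frac32\Lambda|x|^2-D/4$, we get $\ip x{\nabla\tU}\ge\frac12(D+|x|^2)$ there. For the second bound, Lemma~\ref{lem:grad} gives $|\nabla\tU|^2\le C(d+\min\{b,D\})^{2g}+C|x|^2$, and $2g\ge1$.
\end{proof}

\subsection{An approximate transport-information inequality}

\begin{lemma}\label{lem:WI}
Let $\tpi\propto e^{-\tU}$. Every probability measure $\nu$ with a finite second moment satisfies
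\[
\W^2(\nu,\pi)\le C\big(I(\nu|\tpi)+d/D\big).
\]
In particular, $\W^2(\tpi,\pi)\le Cd/D$.
\end{lemma}

\begin{proof}
Let $\widetilde m=e^{-\tU}\dd x/\int e^{-U}$ and write $\nu=f^2\widetilde m$. Then $I:=I(\nu|\tpi)=4\int|\nabla f|^2\dd\widetilde m$, which we may assume finite. Integration by parts gives $\nu(\ip x{\nabla\tU})\le d+(I\,\nu(|x|^2))^{1/2}$. By \eqref{eq:tU}, $\nu(\cE)\le C(d+I)$. This proves the lemma if $I\ge d$, so assume $I\le d$.

Let $\mathcal C=\cB_D\cap B_{R_D/2}$ and $\cO=\R^d\setminus\mathcal C$. On $\cO$ we have $\cE\ge c(D+|x|^2)$. Hence
\begin{equation}\label{eq:outside}
\nu(\cO)\le Cd/D\le\tfrac12 .
\end{equation}

\emph{Folding along rays.} Parametrize each ray by $x=e^tx^*$, where $x^*\in\partial\mathcal C$. In the variable $t$, the measure $\widetilde m$ has a density $\omega(t)$ with $(\log\omega)'=d-\ip x{\nabla\tU(x)}$. By \eqref{eq:tU}, this derivative is at most $Cd$ for all $t$, and at most $-c(D+|x|^2)$ for $t>0$. So $\omega(t)\le\omega(-t)$ for $t>0$. The map $S(e^tx^*)=e^{-t}x^*$ therefore satisfies
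\begin{equation}\label{eq:fold}
S_\#(\widetilde m|_\cO)\le\widetilde m|_{\mathcal C}=\pi|_{\mathcal C}.
\end{equation}
If $F$ is locally absolutely continuous and $F(0)=0$, then $-\int_0^TF^2\omega'\le2\int_0^TFF'\omega$ for every $T>0$. The Cauchy--Schwarz inequality gives the Hardy inequality
\[
\int_0^\infty F^2(D+|x|^2)\,\omega\,\dd t\le C\int_0^\infty\frac{(F')^2}{D+|x|^2}\,\omega\,\dd t .
\]
Apply it on almost every ray to $F=f-f\circ S$ and to $F=(1-e^{-t})f$, and integrate over the rays. Using \eqref{eq:fold} and $|x-Sx|\le2(1-e^{-t})|x|$, we obtain
\begin{equation}\label{eq:hardy}
\int_\cO(f-f\circ S)^2(D+|x|^2)\,\dd\widetilde m\le CI,\qquad\int_\cO|x-Sx|^2\dd\nu\le C(I+1/D).
\end{equation}

\emph{A nearby measure.} Let $\varphi:\R^d\to[0,1]$ be $(2/R_D)$-Lipschitz, equal to $1$ on $B_{R_D/2}$ and to $0$ outside $B_{R_D}$. Put $\nu_0=(\varphi f)^2\pi$. By Lemma~\ref{lem:tU}, $\nu_0\le\nu$, with equality on $\mathcal C$. So its mass $a$ satisfies $1-a\le\nu(\cO)$. Split $\nu-\nu_0=\nu_1+\nu_2$ into nonnegative measures with
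\[
\nu_1\le2(f\circ S)^2\,\widetilde m|_\cO,\qquad\nu_2\le2(f-f\circ S)^2\,\widetilde m|_\cO,
\]
and define the probability measure
\[
\nu'=\nu_0+S_\#\nu_1+a^{-1}\nu_2(\R^d)\,\nu_0 .
\]
Move $\nu_1$ by $S$, and couple $\nu_2$ independently with the last summand. Since $\nu_0(|x|^2)\le Cd$, \eqref{eq:hardy} gives $\W^2(\nu,\nu')\le C(I+1/D)$.

\emph{Its entropy.} By \eqref{eq:fold}, $S_\#\nu_1\le2\nu_0$. Hence $\nu'=r\nu_0$ for a function $r$ with $1\le r\le4$ and $\int(r-1)\dd\nu_0=1-a$. The function $\Psi(t)=t\log t-t+1$ satisfies
\[
\Psi(rt)=r\Psi(t)+rt\log r+1-r\le4\Psi(t)+4(r-1)t .
\]
The LSI for $\pi$, applied to $\varphi f$, gives $\pi(\Psi((\varphi f)^2))\le C(I+1/D)+\Psi(a)$, and $\Psi(a)\le1-a$. With \eqref{eq:outside} we conclude that $\KL(\nu'|\pi)\le C(I+d/D)$. Talagrand's inequality for $\pi$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:breg}}

\emph{Moments.} We have $G_n=\nabla\tU(Z_n)+\varepsilon_n$ with $|\varepsilon_n|\le h^2$, and $hD^{2g-1}=1/D$. So \eqref{eq:virial} and \eqref{eq:tU} give
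\[
\E|Y_{n+1}|^2\le\E|Y_n|^2-ch\,\E\cE(Z_n)+Cdh .
\]
As $\E\cE(Z_n)\ge\E|Y_n|^2$, it follows that $\sup_n\E|Y_n|^2\le Cd$.

Fix a constant $T\ge2$, to be chosen below, and a starting index, which we relabel as $0$. Let $X$ be the Langevin diffusion for $\tU$, started at $Y_0$ and driven by $W$. Sum the last display, apply It\^o's formula to $|X_t|^2$, and use \eqref{eq:tU}. This gives
\begin{equation}\label{eq:energy}
h\sum_{t_n\le T+2}\E|\nabla\tU(Z_n)|^2+\int_0^{T+2}\E|\nabla\tU(X_t)|^2\dd t\le C_T\,dD^{2g-1}.
\end{equation}

\emph{Finite-time error.} Put $e_n=X_{t_n}-Y_n$, $X_n^\tau=X_{t_n+\tau_{n+1}h}$, $\Delta_n=\nabla\tU(X_n^\tau)-\nabla\tU(Z_n)$, and
\[
\xi_n=h\nabla\tU(X_n^\tau)-\int_{t_n}^{t_{n+1}}\nabla\tU(X_t)\,\dd t,\qquad r_n=-\int_{t_n}^{t_n+\tau_{n+1}h}\nabla\tU(X_t)\,\dd t .
\]
Then $e_{n+1}=e_n-h\Delta_n+\xi_n+h\varepsilon_n$ and $X_n^\tau-Z_n=e_n+r_n$. Averaging over $\tau_{n+1}$ gives $\E\ip{e_n}{\xi_n}=0$. Semiconvexity gives $-\ip{e_n}{\Delta_n}\le\Lambda|e_n+r_n|^2+|r_n||\Delta_n|$. Therefore
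\[
\E|e_{n+1}|^2\le(1+Ch)\E|e_n|^2+Ch\int_{t_n}^{t_{n+1}}\E|\nabla\tU(X_t)|^2\dd t+Ch^2\E|\nabla\tU(Z_n)|^2+Ch^5 .
\]
By \eqref{eq:energy} and Gronwall's lemma, $\E|e_n|^2\le C_T\,d/D$ for $t_n\le T+1$.

\emph{Long time.} Let $w_n=\W(\cL(Y_n),\tpi)$. By Proposition~\ref{prop:flow} there is $t\in[1,T]$ with $I(\cL(X_t)|\tpi)\le Cw_0^2/T$. Apply Lemma~\ref{lem:WI} to $\cL(X_t)$ and to $\tpi$. Then use Proposition~\ref{prop:flow} to pass to the first grid point $t_j\ge t$. This gives
\[
\W(\cL(X_{t_j}),\tpi)\le C\big(w_0/\sqrt T+\sqrt{d/D}\big),
\]
where $C$ does not depend on $T$. Fix $T$ so that $C/\sqrt T\le\frac12$. Then
\[
w_j\le\tfrac12w_0+C\sqrt{d/D},\qquad w_i\le C\big(w_0+\sqrt{d/D}\big)\quad(0\le i\le j).
\]
Restart at the index $j$ and repeat. Each block lasts between $1$ and $T+1$ units of time, and the initial distance is at most $C\sqrt d$. Hence $w_n\le C\sqrt{d/D}+C\sqrt d\,e^{-\lambda nh}$. Since $\W(\tpi,\pi)\le C\sqrt{d/D}$ and $D=h^{-1/(2g)}$, the theorem follows.\qed

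\section{Proofs for the Euclidean projection}\label{sec:euc}

We use the standard cocoercivity inequality in a local form. If $\nabla V$ is $M$-Lipschitz on $B_{3r}$, then
\begin{equation}\label{eq:coco}
|\nabla V(x)-\nabla V(y)|^2\le M\ip{\nabla V(x)-\nabla V(y)}{x-y},\qquad x,y\in B_r .
\end{equation}
To see this, apply the descent lemma to $V-\ip{\nabla V(x)}\cdot$ at $y$ with step size $1/M$. The step stays in $B_{3r}$, and the function is minimal at $x$. Then exchange $x$ and $y$ and add the two inequalities.

\subsection{Moment bounds}

\begin{lemma}\label{lem:mom}
Under the hypotheses of Theorem~\ref{thm:euc}, there is a constant $a>0$ such that $\E e^{a|Y_n|^2}+\E e^{a|Z_n|^2}\le e^{Cd}$ for all $n$. Moreover,
\begin{equation}\label{eq:almost}
Y_{n+1}=Y_n-h(\nabla U(Z_n)+\zeta_n)+\sqrt2\,\Delta W_{n+1},\qquad\|\zeta_n\|_2\le h^2 .
\end{equation}
\end{lemma}

\begin{proof}
We take $C_1\ge1$, so that $R\ge1$. Let $y=\cP_RY_n$, $z=\cP_RZ_n$ and
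\[
Q=\ip z{\nabla U(z)}+(\mu'+1)d\ge\mu|z|^2+d .
\]
Applying \eqref{eq:coco} to $z$ and $0$ gives $|\nabla U(z)|^2\le CR^\gamma Q$. Also $|y-z|\le h|\nabla U(y)|+\sqrt2|\Delta W_{n+1}^\tau|$. Since $hR^\gamma$ is small, this implies $|y-z|\le2h|\nabla U(z)|+3|\Delta W_{n+1}^\tau|$.

Expand $|Y_{n+1}|^2$ and write $\ip y{\nabla U(z)}=Q-(\mu'+1)d+\ip{y-z}{\nabla U(z)}$. The terms $Ch^2|\nabla U(z)|^2$ are absorbed by $hQ$, and $Q\ge\frac\mu2|y|^2-\mu|y-z|^2$. We get
\[
|Y_{n+1}|^2\le(1-\tfrac{\mu h}2)|y|^2+Cdh+2\sqrt2\ip y{\Delta W_{n+1}}+C\big(|\Delta W_{n+1}|^2+|\Delta W^\tau_{n+1}|^2\big).
\]
For small $a$, the Cauchy--Schwarz inequality and Gaussian integration give
\[
\E[e^{a|Y_{n+1}|^2}\mid Y_n]\le\exp\big(a(1-\tfrac{\mu h}4)|Y_n|^2+Cdh\big).
\]
Jensen's inequality and induction give the bound for $Y_n$. After decreasing $a$, the bound for $Z_n$ follows from $|Z_n|\le2|Y_n|+C\sqrt d+\sqrt2|\Delta W^\tau_{n+1}|$. None of these constants depends on $C_1$.

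Call a random vector \emph{light} if it satisfies an exponential bound of this form. Let $R_1=\sqrt{C_1d_h}\le R$. For light $A,B$ and fixed $j$ and $C$, Markov's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:light}
C\,\E\big[(d+|A|^2+|B|^2)^j\,1_{\max\{|A|,|B|\}>R_1}\big]\le h^6
\end{equation}
once $C_1$ is large. Apply this to $h\zeta_n=Y_n-\cP_RY_n+h\nabla U(\cP_RZ_n)-h\nabla U(Z_n)$ to obtain \eqref{eq:almost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euc}}

Let $M=Cd_h^{\gamma/2}\ge1$ be a Lipschitz constant of $\nabla V$ on $B_{3R_1}$, and let $J=d^{2g}+d^{\gamma/2}$. With $C_1$ fixed, decreasing $c$ in \eqref{eq:admissible} makes $hM+\ell h^2M^3$ as small as we need. By \eqref{eq:coco}, \eqref{eq:light} and monotonicity of $\nabla V$, light vectors satisfy
\begin{equation}\label{eq:cocomean}
\E|\nabla V(A)-\nabla V(B)|^2\le M\,\E\ip{\nabla V(A)-\nabla V(B)}{A-B}+h^6 .
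\end{equation}
In particular, the left side is at most $M^2\E|A-B|^2+2h^6$.

Fix a constant $T\ge2$ such that the factor in Proposition~\ref{prop:erg} is at most $\frac14$ for $t\ge T-1$. Relabel any starting index as $0$, and put $w=\W(\cL(Y_0),\pi)$. Let $X$ and $X^*$ solve \eqref{eq:sde} with the Brownian motion $W$, where $X_0=Y_0$, $X_0^*\sim\pi$ and $\|X_0-X_0^*\|_2=w$. By \eqref{eq:sdemom} and Lemma~\ref{lem:mom}, all the vectors to which we apply \eqref{eq:cocomean} are light.

\emph{The exact paths.} We have
\[
\tfrac12\tfrac{\dd}{\dd t}|X_t-X_t^*|^2+\ip{\nabla V(X_t)-\nabla V(X_t^*)}{X_t-X_t^*}=\Lambda|X_t-X_t^*|^2 .
\]
Thus $\|X_t-X_t^*\|_2\le Cw$ on $[0,T]$. With \eqref{eq:cocomean} and Lemma~\ref{lem:grad}, this identity gives
\begin{equation}\label{eq:exact}
\int_0^T\E|\nabla U(X_t)-\nabla U(X_t^*)|^2\dd t\le C(Mw^2+h^6),\qquad\sup_{t\le T}\E|\nabla U(X_t)|^2\le C(J+M^2w^2).
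\end{equation}
By reversibility,
\[
\E\ip{\nabla V(X_t^*)-\nabla V(X_0^*)}{X_t^*-X_0^*}=2\int_0^t\E\ip{\nabla V(X_0^*)}{\nabla U(X_u^*)}\,\dd u\le CtJ .
\]
Strong convexity of $V$ gives $|\nabla U(x)-\nabla U(y)|\le C|\nabla V(x)-\nabla V(y)|$. So \eqref{eq:cocomean} implies
\begin{equation}\label{eq:incr}
\E|\nabla U(X_t^*)-\nabla U(X_0^*)|^2\le ChMJ,\qquad0\le t\le h .
\end{equation}

\emph{Finite-time error.} Define $e_n$, $X_n^\tau$ and $\xi_n$ as in Section~\ref{sec:breg}, with $U$ in place of $\tU$. The variance of a random variable is at most its mean square distance from any constant. Applying this to the average over $\tau_{n+1}$ gives
\[
\E|\xi_n|^2\le h\int_{t_n}^{t_{n+1}}\E|\nabla U(X_t)-\nabla U(X^*_{t_n})|^2\dd t .
\]
By \eqref{eq:exact} and \eqref{eq:incr}, the sum of these terms over $t_{n+1}\le T$ is at most $C(h^2MJ+hMw^2)$.

Now put $\Delta_n=\nabla V(X_n^\tau)-\nabla V(Z_n)$ and $r_n=X_n^\tau-Z_n-e_n$. By \eqref{eq:almost},
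\[
e_{n+1}=e_n-h\Delta_n+h\Lambda(e_n+r_n)+\xi_n+h\zeta_n .
\]
By \eqref{eq:cocomean} and Young's inequality, $-2\E\ip{e_n}{\Delta_n}\le-M^{-1}\E|\Delta_n|^2+M\E|r_n|^2+2h^6$. Since $hM$ is small and $\E\ip{e_n}{\xi_n}=0$,
\[
\E|e_{n+1}|^2\le(1+Ch)\E|e_n|^2+ChM\,\E|r_n|^2+C\E|\xi_n|^2+Ch^5 .
\]
Here $r_n=-\int_{t_n}^{t_n+\tau_{n+1}h}\nabla U(X_t)\dd t+\ell\tau_{n+1}h\nabla U(\cP_RY_n)$. So \eqref{eq:light}--\eqref{eq:exact} give
\[
\E|r_n|^2\le2h\int_{t_n}^{t_{n+1}}\E|\nabla U(X_t)|^2\dd t+C\ell h^2\big(J+M^2w^2+M^2\E|e_n|^2\big).
\]
By \eqref{eq:exact}, $\int_0^T\E|\nabla U(X_t)|^2\dd t\le C(J+Mw^2)$. Gronwall's lemma now yields, for $t_n\le T$,
\[
\E|e_n|^2\le Ch^2MJ+C(hM+\ell h^2M^3)w^2\le Ch^2MJ+\tfrac1{16}w^2 .
\]

\emph{Long time.} By Proposition~\ref{prop:erg}, the distance to $\pi$ after $\lfloor T/h\rfloor$ steps is at most $\frac12w+Ch\sqrt{MJ}$. At the earlier steps it is at most $Cw+Ch\sqrt{MJ}$. Iterating and using $\sqrt{MJ}\le Cd_h^{\,\beta}$ proves the error bound.

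Finally, let $R$ be given by \eqref{eq:radius}, and put $u=hd^\gamma\le1$. Then $R^2=\vartheta^2du^{-1/(\gamma+1)}$, $hR^\gamma\le\vartheta^\gamma\sqrt h$ and $d_h\le d(1+\gamma+\log(1/u))$. These give \eqref{eq:admissible} for small $u$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

(i) Let $x_*$ be the mean of $\pi$. By \eqref{eq:euc}, $|\E Y_n|\le R+h(R+|x_*|)$ for $n\ge1$. Hence $\W(\cL(Y_n),\pi)\ge\frac12|x_*|-\frac32R\ge\sqrt d$.

(ii) Let $r$ and $H$ be large absolute constants, chosen below. By (i) we may assume $R>r\sqrt d$. Put $s(x)=x_1-\sqrt d$, $M=d^{\gamma/2}$, $\sigma=H/(hM)$ and
\[
U(x)=\tfrac12|x-\sqrt d\,e_1|^2+\int_0^{s(x)}\min\{Mt_+,H/h\}\,\dd t .
\]
This potential is $1$-strongly convex and $\|\nabla^2U(x)\|\le1+|x|^\gamma$, so it lies in $\mathcal U_d(\gamma,C)$. Integration by parts gives $\pi(s^2)\le1$.

Suppose that $\W(\cL(Y_n),\pi)\le1$ from some index on, and relabel that index as $0$. Then $\|s(Y_n)\|_2\le2$ for all $n$. With probability at least $\frac12$ we have $|s(Y_0)|\le4$ and $|Y_0-\sqrt d\,e_1|\le4\sqrt d$. Condition on such a value of $Y_0$.

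Let $(Y'_n,Z'_n)$ be the chain from $Y_0$ with the same noise, but with neither the projection nor the integral term of $U$. Let $n_1=\lceil1/h\rceil$. Given the splitting times, $s(Z_n')$ is Gaussian with mean in $[-4,4]$ and variance at least $c(n+\tau_{n+1})h$, for $n\le n_1$. Therefore $\P(s(Z'_{n_1})>0)\ge c_1$ for an absolute constant $c_1>0$, and
\[
\P\big(0<s(Z_n')<\sigma\text{ for some }n\le n_1\big)\le C\sigma/h=CH/(h^2M).
\]
By Gronwall's lemma and Doob's inequality, with probability at least $1-C/H-C/r$ all the points $Y_n',Z_n'$ with $n\le n_1+1$ satisfy $|s|\le H/20$ and lie in $B_{r\sqrt d/2}$. Choose $H$ and $r$ large, and then require $h^2M$ and $d$ to be large. With probability at least $c_1/2$, these bounds hold and $s(Z_n')$ becomes positive by step $n_1$ without visiting $(0,\sigma)$.

On this event the two chains agree until the first $j$ with $s(Z_j')\ge\sigma$. At that step the true chain is displaced by $-He_1$. By induction,
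\[
Y_n=Y_n'-H(1-h)^{n-j-1}e_1,\qquad j<n\le n_1+1 .
\]
Indeed $(1-h)^{n_1}\ge\frac18$, so the true chain keeps $s\le-H/20$ and stays inside $B_R$. Hence $\|s(Y_{n_1+1})\|_2\ge\sqrt{c_1}\,H/40$. This exceeds $2$ for large $H$, which is a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:mix}}

For the upper bounds in (a), apply Theorem~\ref{thm:euc} with $\ell=0$, $R^2=C_1d_h$ and $h=c\epsilon d^{-\beta}$, and Theorem~\ref{thm:breg} with $h=c(\epsilon^2/d)^{2g}$. In the stated range $d_h\le Cd$, and $\beta\ge\gamma/2$, so \eqref{eq:admissible} holds. For the upper bound in (b), take $h=c\min\{d^{-\gamma},\epsilon d^{-\beta}\}$.

For $U=\frac12|x|^2$, every scheme considered satisfies $\E|Y_{n+1}|^2\le(1+Ch)\E|Y_n|^2+Cdh$. Thus $\W(\cL(Y_n),\pi)\ge\sqrt d/2$ while $nh\le c$. Hence $N\ge c/h$, and it remains to bound $h$ from above.

For (a), there is nothing to prove if $h\le\epsilon d^{-\alpha}$. Otherwise $h\ge e^{-\sqrt d}$ and $\log(d/h)\le3\mathsf l$, so Theorem~\ref{thm:lower} gives $h\le C\epsilon d^{-\alpha}\sqrt{\mathsf l}$.

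For (b), let $c_0$ be the constant of Theorem~\ref{thm:euc} computed from the constants of the potential \eqref{eq:hard}. It depends only on $\gamma$ and $\vartheta$. If $h>c_0d^{-\gamma}$, then $R\le r\sqrt d$ with $r=\vartheta c_0^{-1/(2\gamma+2)}$. Proposition~\ref{prop:fixed}(i) excludes this, since its Gaussian target lies in $\mathcal U_d(\gamma,C_0)$ for large $C_0$. So $h\le c_0d^{-\gamma}$. By Lemma~\ref{lem:mom}, pRSLMC is then a stabilized chain for \eqref{eq:hard}, and the argument for (a) applies.

Part (c) follows from Proposition~\ref{prop:fixed}(ii).\qed

\section{Conclusion and future work}\label{sec:conclusion}

Under the assumptions of \cite{WY}, the exponent $(11\gamma+2)/4$ of pRSLMC can be lowered to $\max\{\gamma,\alpha\}$ without changing the algorithm. Changing the projection lowers it to $\alpha<2$, and no stabilized chain does better.

Three questions are not settled here. For $\gamma>1+\sqrt5$ our bounds agree in $d$ but not in $\epsilon$. For pRLMC we have not determined the exponent for small $\gamma$ or for other radii. Finally, Theorem~\ref{thm:lower} concerns the chains of Definition~\ref{def:stab} and is not an oracle lower bound. It does not cover coordinatewise taming, Metropolis corrections, kinetic dynamics or higher-order schemes such as those of \cite{CCLZ}. Lemma~\ref{lem:grad} depends only on the target, so it may be useful for those methods too.

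\end{document}
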